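# Exact and Approximate Analysis of Partially-Observable Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A network defender sees only part of an attack. Khakpour and Parker model this by a stochastic game on an attack graph and transform it into a perfect-information game. Their soundness theorem requires observable defense triggers and covers a fragment of the logic rPATL. We show that it fails as stated, and we give a different transformation that never overestimates the defender for monotone payoffs, that is, payoffs for which hidden attacker capabilities cannot benefit the defender. The transformation is exact for these payoffs if unobservable steps keep the turn and no capability is derived by both observable and unobservable rules. Defense triggers need not be observable. Without these two conditions, we show that reachability and safety values for observable targets can still be approximated, with finite-memory defenses, if hidden capabilities are revoked a bounded number of times. With unbounded revocation, dropping either condition makes the approximation of reachability values undecidable.

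## 1 Introduction

Attack graphs describe how an intruder combines vulnerabilities to gain capabilities. Adding countermeasures turns an attack graph into a stochastic game. Since monitoring misses some attack steps, a usable defense may depend only on what has been detected. *For general partially observable models, the best reachability probability cannot even be approximated* [17]. An automatic analysis must therefore use the structure of attack graphs.

Khakpour and Parker [14] merge each chain of unobservable rules into the observable rule that follows it. Their main theorem says that the resulting perfect game satisfies the same objectives as the original. It is stated for games with observable defense triggers (ODT). Its formulas mention only observable variables, give no strategy to the attacker, and use neither next nor bounded until. A conference version [15] also treats a subclass of games and objectives. Our comments refer to the text of [14].

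*Merging loses information that matters.* An attacker keeps a hidden capability after its prerequisite is patched, and can retry a failed hidden step unnoticed. Each effect gives a counterexample to the theorem (Section 4), so an improvement has to change the transformation.

We use three conditions. A game is *quiet* if unobservable steps never pass the turn. It is *separated* if no capability is derived by both an observable and an unobservable rule. It is *finitely revoking* if hidden capabilities are revoked a bounded number of times. The proof in [14] uses the first two tacitly, since its Lemma 1 assumes that an unobservable step changes only one unobservable variable. Throughout, the defender sees the outcomes of its own actions and the attacker may wait.

Our contributions are:

- (i) A transformation that is sound for monotone payoffs in every game, and exact in quiet separated games. It needs no ODT condition. It covers hidden attack goals, all Borel properties of the observations, attacker coalitions, and step bounds counted in visible moves (Theorems 1 and 2).
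- (ii) An algorithm that approximates observable reachability and safety values and synthesizes defenses in all finitely revoking games. These include all separated ODT games, however turns are scheduled on the basis of the observations (Theorem 3).
- (iii) Undecidability results showing that no other combination of the three conditions permits approximation. In particular, no computable transformation is exact on all ODT games when defenses must be based on observations (Theorem 4).

Two features allowed in [14] lie outside (i): unrestricted negation inside nested strategy operators, and rewards on unobservable rules. Theorem 4 shows that each makes quiet separated games undecidable.

Section 2 collects known results. Section 3 defines the games and Section 4 the transformation. Section 5 states the theorems, which are proved in the appendix. Sections 6 to 8 contain a discussion, related work and conclusions.

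## 2 Preliminaries

A *perfect game* is a finite turn-based stochastic game in which both players see the whole history. Probabilities in games are rational, and strategies may randomize. We write $\alpha$ for strategies of the defender $D$ and $\beta$ for those of the attacker $A$.

In rPATL [8], $\langle\!\langle D\rangle\!\rangle\mathsf P_{\ge p}[\psi]$ says that some $\alpha$ gives $\psi$ probability at least $p$ against every $\beta$. The operator $\mathsf R[\mathsf F\phi]$ refers to the expected reward collected before $\phi$ holds. This reward is infinite on plays where $\phi$ never holds.

We use three known results.

**Fact 1** [8, 9]. Model checking rPATL on perfect games is decidable. For an until objective or its negation, the value is computable, and both players have computable optimal strategies that are deterministic and memoryless.

**Fact 2** (Kuhn's theorem, the minimax theorem, and [16]). Under perfect recall, a mixture of strategies is equivalent to a behavioral strategy. A finite zero-sum game with perfect recall has a value. The value and rational optimal strategies can be computed by linear programming.

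**Fact 3** [10; see 21, Theorems 1 and 7]. Consider probabilistic finite automata with one initial state and transition probabilities in $\{0,\frac12,1\}$. No algorithm distinguishes those accepting some word with probability above $0.99$ from those accepting every word with probability at most $0.01$.

## 3 One-Sided Partially-Observable Security Games

**Attack Graph.** An attack graph has a finite set $C$ of capabilities and finitely many rules $r:\mathrm{pre}(r)\vdash\mathrm{hd}(r)$. Here $\mathrm{pre}(r)\subseteq C$ and $\mathrm{hd}(r)\in C$, and $r$ has a success probability $p(r)>0$. The rule is *enabled* at $X\subseteq C$ if $\mathrm{pre}(r)\subseteq X$ and $\mathrm{hd}(r)\notin X$. An attempt adds $\mathrm{hd}(r)$ to $X$ with probability $p(r)$ and otherwise leaves $X$ unchanged.

Each rule is *observable* or *unobservable*, and each unobservable rule is *silent* or *timed*. The heads of unobservable rules form the set $H$ of *hidden* capabilities.

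**Definition 1 (Security Game).** A security game $\mathcal G$ consists of an attack graph, a finite set $Q=Q_A\uplus Q_D$ of control states, an update function $\mathrm{next}$, defenses, and an initial state. States are pairs $(q,X)$ with $X\subseteq C$.

- If $q\in Q_A$, the attacker attempts an enabled rule or waits.
- If $q\in Q_D$, the defender picks a defense from a nonempty finite set determined by $q$. A defense has finitely many outcomes with fixed probabilities. Each outcome replaces $X$ by $(X\setminus K^-)\cup K^+$ for fixed sets $K^-,K^+$.

A defense or an observable rule emits its name and outcome as a *signal*. Waiting and attempting a timed rule both emit the signal $\mathsf{wait}$. A move with signal $\sigma$ is *visible* and changes $q$ to $\mathrm{next}(q,\sigma)$. A silent attempt emits nothing and keeps $q$.

The control state holds the defender's variables and the scheduler of [14]. Definition 1 fixes three modeling choices: scheduling depends only on signals, the defender learns its own outcomes, and the attacker can wait. Depending on $\mathrm{next}$, waiting may pass the turn or concede the game.

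The attacker sees everything. A defender strategy is *observation-based* if it depends only on the starting state and the signals. These determine the *public state* $(q,X\setminus H)$. Defender strategies are observation-based unless we say otherwise.

**Definition 2.** A security game is

- *quiet* if it has no timed rule;
- *separated* if no observable rule has its head in $H$;
- *finitely revoking* if, for some $B$, no play contains more than $B$ outcomes with $K^-\cap H\neq\emptyset$.

The ODT condition lets defenses refer only to primitive capabilities and heads of observable rules. Hence a separated ODT game is finitely revoking with $B=0$. A game in which hidden capabilities are revoked only by patches, each succeeding at most once, is also finitely revoking.

**Payoffs.** A run of silent attempts contains at most $|H|$ successes, so it ends almost surely. The *trace* of a play is $s_0\sigma_0s_1\sigma_1\ldots$, where $s_i$ is the state in which the $i$-th visible move is made and $\sigma_i$ is its signal.

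Write $(q,X)\preceq(q,Y)$ if $X\subseteq Y$ and $X\setminus H=Y\setminus H$. For two sequences of states and signals, write $\omega\preceq\omega'$ if their signals agree and their states are related by $\preceq$ at every position.

**Definition 3 (Monotone Payoff).** A defender payoff is a Borel function $f$ from such sequences to $[-\infty,\infty]$ that is bounded above or below. It is *monotone* if $\omega\preceq\omega'$ implies $f(\omega)\ge f(\omega')$.

Every payoff that depends only on signals and public states is monotone. So is the indicator of "the attacker never holds $c$" for $c\in H$. We put
$$\mathrm{val}(\mathcal G,f)=\sup_\alpha\inf_\beta\mathbb E^{\alpha,\beta}[f],$$
and write $\mathrm{val}^{\rm full}$ when $\alpha$ may see the whole history. A path formula stands for its indicator.

**Definition 4 (Defense Formulas).** Let $\pi$ range over predicates on public states and $c$ over $H$. Let $\rhd\in\{>,\ge\}$ and $\lhd\in\{<,\le\}$. Defense formulas are given by
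$$\begin{aligned}
\phi&::=\pi\mid\neg c\mid\phi\wedge\phi\mid\phi\vee\phi\mid\Omega\,\mathsf P_{\rhd p}[\psi]\mid\Omega\,\mathsf R_{\lhd x}[\mathsf F\phi]\mid\Omega\,\mathsf R_{\rhd x}[\mathsf F\pi],\\
\psi&::=\phi\mid\psi\wedge\psi\mid\psi\vee\psi\mid\mathsf X\psi\mid\psi\,\mathsf U\,\psi\mid\mathsf G\psi .
\end{aligned}$$
The prefix $\Omega$ is $\exists\alpha\forall\beta$, $\forall\beta\exists\alpha$ or $\forall\alpha\forall\beta$, with strategies starting at the current state. A formula beginning with $\Omega$ is *strategic*. Path formulas are evaluated on traces. Rewards are nonnegative functions of the control state and the signal.

The prefixes are $\langle\!\langle D\rangle\!\rangle$, the dual of $\langle\!\langle A\rangle\!\rangle$, and $\langle\!\langle\emptyset\rangle\!\rangle$. Bounded until is expressible with $\mathsf X$. Thus every non-nested rPATL formula over public predicates and such rewards, with any coalition, is a Boolean combination of public predicates and strategic defense formulas.

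## 4 Transforming a Partially-Observable Security Game

The transformation $[\mathcal G]$ of [14] replaces the hidden prerequisites of a rule by observable capabilities from which they can be derived. It multiplies the success probabilities along the derivation.

**Example 1.** The attacker starts with $\{a\}$. There is a silent rule $a\vdash c$, and there are observable rules
$$a\vdash k,\qquad k\vdash l,\qquad c,l\vdash\mathit{goal}.$$
All probabilities are 1. The defender moves once, as soon as $l$ is gained, and revokes $a$. This game is quiet, separated and ODT.

In $\mathcal G$, the attacker gains $c,k,l$ in this order and reaches the goal after the patch. In $[\mathcal G]$, the last rule needs $a$ and $l$, which never hold together on the attacker's turn. So $\langle\!\langle D\rangle\!\rangle\mathsf P_{\le0}[\mathsf F\,\mathit{goal}]$ holds in $[\mathcal G]$ and fails in $\mathcal G$, even for a fully informed defender. This refutes Theorem 1 of [14].

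**Example 2.** Take a silent rule $a\vdash c$ of probability $\frac12$ and an observable rule $a,c\vdash\mathit{goal}$ of probability 1. The defender revokes $a$ after the first observable attempt. By retrying the silent rule, the attacker succeeds with probability 1. In $[\mathcal G]$ it succeeds with probability only $\frac12$.

Our transformation records everything that the attacker could have gained unnoticed. Let $\mathrm{cl}(X)$ be the least superset of $X$ closed under the unobservable rules. For $s=(q,X)$, put $\hat s=(q,\mathrm{cl}(X))$ if $q\in Q_A$, and $\hat s=s$ otherwise. A state is *closed* if $s=\hat s$.

**Definition 5 (Closure Game).** The perfect game $\widehat{\mathcal G}$ is played on the closed states and starts at the closure of the initial state. The defender has the same defenses as in $\mathcal G$. At $(q,Y)$ with $q\in Q_A$, the attacker may wait, or attempt an observable rule $r$ with $\mathrm{pre}(r)\subseteq Y$ and $\mathrm{hd}(r)\notin Y\setminus H$. Each move has the same outcomes, probabilities and signals as in $\mathcal G$, and the resulting state $s$ is replaced by $\hat s$.

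The closure game has no more states than $\mathcal G$. Each successor is computed by one Horn closure.

## 5 Soundness and Completeness

**Theorem 1.** Let $\mathcal G$ be a security game.

(a) Every defender strategy in $\widehat{\mathcal G}$ induces an observation-based strategy in $\mathcal G$ that guarantees at least as much for every monotone payoff.

(b) If $\mathcal G$ is quiet and separated, then for every monotone $f$,
$$\mathrm{val}(\widehat{\mathcal G},f)=\mathrm{val}(\mathcal G,f)=\mathrm{val}^{\rm full}(\mathcal G,f).$$
Moreover, a family of constraints $\mathbb E[f_j]\ge x_j$ with monotone $f_j$ can be enforced by a single strategy in one of these three settings if and only if it can in all three.

(c) If $\mathcal G$ is quiet and separated, then $\mathcal G\models\phi$ if and only if $\widehat{\mathcal G}\models\phi$, for every Boolean combination $\phi$ of public predicates and strategic defense formulas. This holds for both observation-based and fully informed defenders.

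Proof. See Appendix A.

A strategy *with $m$ memory states* updates its memory deterministically from signals and public states. It chooses its action from the memory and the public state.

**Theorem 2.** Let $\mathcal G$ be quiet and separated, and let the objective be $\pi_1\mathsf U\pi_2$ or its negation, with $\pi_1,\pi_2$ public. One can compute an optimal deterministic observation-based strategy with $2^{|H|}$ memory states. For every value of $|H|$, some quiet separated ODT game requires this many.

Proof. See Appendix B.

In games that are not quiet or not separated, the attacker can face a secret choice between incompatible options. The closure game grants it all of them and may be too pessimistic. The next theorem needs neither condition.

**Theorem 3.** Let $\mathcal G$ be finitely revoking, and let $\psi$ be $\pi_1\mathsf U\pi_2$ or its negation, with $\pi_1,\pi_2$ public. One can compute integers $n,M$ from $\mathcal G$ such that, whenever $0<\varepsilon<1$ and
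$$T\ge(8M^3/\varepsilon)^{2^n}\ln(1/\varepsilon),$$
replacing $\mathsf U$ by $\mathsf U^{\le T}$ changes $\mathrm{val}(\mathcal G,\psi)$ by at most $2\varepsilon$. For every rational $\varepsilon>0$, one can compute this value within $\varepsilon$, together with an $\varepsilon$-optimal finite-memory observation-based strategy.

Proof. See Appendix C.

**Theorem 4.** Let $\mathit{win}$ be a public predicate. No algorithm distinguishes $\mathrm{val}(\mathcal G,\mathsf F\,\mathit{win})\ge\frac45$ from $\mathrm{val}(\mathcal G,\mathsf F\,\mathit{win})\le\frac15$ on

(a) separated games with two timed rules, or

(b) quiet ODT games.

On quiet separated games, model checking rPATL formulas with public atoms, coalition $\{D\}$, and no $\mathsf X$ or $\mathsf U^{\le k}$ is undecidable if

(c) nested strategic subformulas may be negated, or

(d) unobservable rules may carry rewards.

Proof. See Appendix D.

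By Fact 1, none of these four cases admits a computable exact transformation into rPATL model checking on perfect games. Theorems 1, 3 and 4 together give a classification.

**Corollary 1.** Impose any subset of the three conditions in Definition 2. Values of public until objectives can be approximated on the resulting class if and only if the subset contains "finitely revoking", or contains both "quiet" and "separated".

## 6 Discussion

Step bounds in Theorem 1 count visible moves, and part (b) fails if silent steps are counted. Take silent rules $a\vdash c_j$ and observable rules $c_j,d_j\vdash\mathit{goal}$ for $j=0,1$, all of probability 1. The attacker starts with $\{a\}$. Once it waits, the defender revokes $a$ and must grant one $d_j$. To reach the goal in four steps, the attacker can acquire only one $c_j$. An informed defender always prevents this, while an observation-based one can guarantee only probability $\frac12$.

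The appendix of [14] lets strategies read the entire history. Under that reading the original game is already a perfect game, and Theorem 4 does not apply. Example 1 and Theorem 1 hold under both readings.

The horizon in Theorem 3 is far too large for practical use. That theorem also does not decide exact thresholds or treat nested formulas and rewards.

## 7 Related Work

**Games in Security.** The model and the idea of reducing it to a perfect game are due to Khakpour and Parker [14, 15]. Computing an attacker's capabilities by a monotone closure goes back at least to Ammann et al. [1]. Theorem 1 shows when this remains exact against a defender that revokes capabilities during play.

**Analysis under Partial Observation.** Knowledge-set constructions solve qualitative problems [6, 18]. The closure game keeps just one upper bound on the knowledge set, and in quiet separated games this preserves quantitative values.

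Values can be approximated in discounted one-sided games [12], posterior-deterministic POMDPs [11], and games with public signals under a Doeblin condition [7]. Revealing POMDPs form another decidable class [4]. The games in Theorem 3 are undiscounted, need not mix or reveal their state, and have an informed opponent who secretly changes that state.

The closest results concern a fixed hidden parameter. Rosenberg and Vieille [20] prove that the maxmin exists in recursive games with incomplete information on one side. Ashok et al. [2] approximate games with several reachability objectives, where the objective that counts can be viewed as such a parameter.

**Proof Techniques.** Beliefs and vectors of guarantees are classical tools for incomplete information [3]. Examining a point where two value functions differ most follows the operator approach [19]. Bounding a value by the exits from a trap is the idea behind deflation [13]. Appendix C combines these ideas with a potential for hidden progress and a choice of scale that gives an explicit bound. Appendix D reduces from probabilistic automata, as in [17]. It generates hidden randomness from a player's choice, in the spirit of [5].

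## 8 Conclusions

We replaced the transformation of [14] by a closure construction. For monotone payoffs it is always sound, and it is exact in quiet separated games without any condition on defense triggers. In finitely revoking games, public reachability and safety objectives can be solved to any precision. With unbounded revocation, neither quietness nor separation alone permits approximation. A practical algorithm for the finitely revoking case remains to be found.

## References

1. P. Ammann, D. Wijesekera, S. Kaushik. Scalable, graph-based network vulnerability analysis. CCS 2002.
2. P. Ashok, K. Chatterjee, J. Křetínský, M. Weininger, T. Winkler. Approximating values of generalized-reachability stochastic games. LICS 2020.
3. R. Aumann, M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.
4. M. Belly, N. Fijalkow, H. Gimbert, F. Horn, G. Pérez, P. Vandenhove. Revelations: a decidable class of POMDPs with omega-regular objectives. AAAI 2025.
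5. K. Chatterjee, L. Doyen, H. Gimbert, T. Henzinger. Randomness for free. MFCS 2010.
6. K. Chatterjee, L. Doyen, T. Henzinger, J.-F. Raskin. Algorithms for omega-regular games with imperfect information. *Log. Methods Comput. Sci.*, 2007.
7. K. Chatterjee, D. Lurie, R. Saona, B. Ziliotto. Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480, 2026.
8. T. Chen, V. Forejt, M. Kwiatkowska, D. Parker, A. Simaitis. Automatic verification of competitive stochastic systems. *Formal Methods Syst. Des.*, 2013.
9. A. Condon. The complexity of stochastic games. *Inf. Comput.*, 1992.
10. A. Condon, R. Lipton. On the complexity of space bounded interactive proofs. FOCS 1989.
11. N. Fijalkow, A. Ghosh, R. Kniazev, G. Pérez, P. Vandenhove. Approximating the reachability value of posterior-deterministic POMDPs. arXiv:2602.07473, 2026.
12. K. Horák, B. Bošanský, V. Kovařík, C. Kiekintveld. Solving zero-sum one-sided partially observable stochastic games. *Artif. Intell.*, 2023.
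13. E. Kelmendi, J. Krämer, J. Křetínský, M. Weininger. Value iteration for simple stochastic games: stopping criterion and learning algorithm. CAV 2018.
14. N. Khakpour, D. Parker. Partially-observable security games for automating attack-defense analysis. arXiv:2211.01508, November 2022.
15. N. Khakpour, D. Parker. Partially-observable security games for attack-defence analysis in software systems. SEFM 2024.
16. D. Koller, N. Megiddo, B. von Stengel. Fast algorithms for finding randomized strategies in game trees. STOC 1994.
17. O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artif. Intell.*, 2003.
18. J. Reif. The complexity of two-player games of incomplete information. *J. Comput. Syst. Sci.*, 1984.
19. D. Rosenberg, S. Sorin. An operator approach to zero-sum repeated games. *Israel J. Math.*, 2001.
20. D. Rosenberg, N. Vieille. The maxmin of recursive games with incomplete information on one side. *Math. Oper. Res.*, 2000.
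21. G. Rote. Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035, 2024.

## Appendix

### A. Proof of Theorem 1

Fix states $s\preceq t$ with $t$ closed. Given a play of $\mathcal G$ from $s$, its *tracked play* is the play of $\widehat{\mathcal G}$ from $t$ with the same signals.

**Lemma 1.** The tracked play exists, and at every moment the state of $\mathcal G$ is $\preceq$ the tracked state.

*Proof.* Suppose $(q,X)\preceq(q,Y)$ before a move. If an unobservable rule $r$ is attempted, then $q\in Q_A$, so $Y=\mathrm{cl}(Y)$. From $\mathrm{pre}(r)\subseteq X\subseteq Y$ we get $\mathrm{hd}(r)\in Y\cap H$. Adding this head to $X$ therefore preserves the relation. A timed attempt is matched by waiting.

An observable rule enabled at $X$ is available at $Y$, because $X\subseteq Y$ and $X\setminus H=Y\setminus H$. The availability of waiting and of defenses depends only on $q$. Applying the same outcome to both states preserves $\preceq$, and closing the tracked state adds only elements of $H$. ∎

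For a defender strategy $\hat\alpha$ in $\widehat{\mathcal G}$, let $\hat\alpha^\uparrow$ apply $\hat\alpha$ to the tracked history. This strategy is observation-based.

Suppose that $\mathcal G$ is quiet and separated and that $t=\hat s$. For an attacker strategy $\hat\beta$ in $\widehat{\mathcal G}$, define $\hat\beta^\uparrow$ as follows. It attempts the first enabled silent rule, in a fixed order, until none is enabled. It then applies $\hat\beta$ to the tracked history.

The silent attempts almost surely turn $X$ into $\mathrm{cl}(X)$. By induction, the real and tracked states thus agree at each visible move. The move chosen by $\hat\beta$ is enabled in $\mathcal G$, since no observable head lies in $H$. So the trace equals the tracked play almost surely.

**Lemma 2.** Here $\alpha$ may be fully informed.

(i) Under any $(\alpha,\beta)$, the tracked play has the law of $\widehat{\mathcal G}$ under some pair of strategies. For $\alpha=\hat\alpha^\uparrow$, this pair can be taken as $(\hat\alpha,\beta^\downarrow)$, where $\beta^\downarrow$ depends only on $\beta$.

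(ii) Let $\mathcal G$ be quiet and separated, and let $t=\hat s$. Under $(\alpha,\hat\beta^\uparrow)$, the trace has the law of $\widehat{\mathcal G}$ under $(\alpha^\downarrow,\hat\beta)$, where $\alpha^\downarrow$ depends only on $\alpha$. For $\alpha=\hat\alpha^\uparrow$, one can take $\alpha^\downarrow=\hat\alpha$.

*Proof.* For a history $w$ of $\widehat{\mathcal G}$, let $P(w)$ be the probability that the tracked play begins with $w$. Let $P(w,a)$ be the probability that it also continues with action $a$.

Silent runs end almost surely, so $\sum_aP(w,a)=P(w)$. By Lemma 1, only available actions contribute. Given $w$ and $a$, the next signal has the distribution prescribed in $\widehat{\mathcal G}$. Hence the ratios $P(w,a)/P(w)$ define two strategies that generate the law of the tracked play.

Let $\alpha=\hat\alpha^\uparrow$. At defender histories the ratio is $\hat\alpha(w)(a)$. At attacker histories, every finite play contributing to the numerator or denominator contains the same product of $\hat\alpha$-probabilities, namely the product along $w$. This factor cancels, so the ratio does not depend on $\hat\alpha$ whenever it is defined. Take it as $\beta^\downarrow(w)(a)$, and define $\beta^\downarrow$ arbitrarily where the ratio is never defined.

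For (ii), exchange the players in this argument and use that the trace equals the tracked play. ∎

*Proof of Theorem 1.* For monotone $f$, Lemmas 1 and 2(i) give
$$\mathbb E_s^{\hat\alpha^\uparrow,\beta}[f]\ \ge\ \widehat{\mathbb E}_t^{\hat\alpha,\beta^\downarrow}[f].\tag{1}$$
This proves (a). In a quiet separated game, Lemma 2(ii) gives
$$\mathbb E_s^{\alpha,\hat\beta^\uparrow}[f]\ =\ \widehat{\mathbb E}_{\hat s}^{\alpha^\downarrow,\hat\beta}[f].\tag{2}$$
So $\alpha^\downarrow$ guarantees in $\widehat{\mathcal G}$ whatever a fully informed $\alpha$ guarantees in $\mathcal G$. None of the strategy maps depends on $f$, which proves (b).

For (c), we prove two claims by induction on defense formulas $\phi$:

1. At closed states, $\phi$ has the same truth value in both games.
2. If $s\preceq s'$ and $\mathcal G,s'\models\phi$, then $\mathcal G,s\models\phi$.

Atoms, conjunctions and disjunctions are immediate. A strategic formula has the form "$\Omega:\mathbb E[f]\rhd x$", where $f$ is defined from the truth values of subformulas in $\mathcal G$. This payoff is monotone in each of the three cases:

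- For $\mathsf P$, use claim 2 and the monotonicity of the path operators.
- For $\mathsf R_{\lhd x}[\mathsf F\phi']$, the payoff is minus the reward. By claim 2, a smaller trace reaches $\phi'$ no later.
- For $\mathsf R_{\rhd x}[\mathsf F\pi]$, the payoff depends only on public data.

By claim 1, $f$ is also the payoff that interprets the formula in $\widehat{\mathcal G}$. For each prefix $\Omega$ we now have
$$s\preceq t\text{ and }\widehat{\mathcal G},t\models\phi\ \Longrightarrow\ \mathcal G,s\models\phi,
\qquad
\mathcal G,s\models\phi\ \Longrightarrow\ \widehat{\mathcal G},\hat s\models\phi .$$
For the two alternating prefixes these follow from (1) and (2). For $\forall\alpha\forall\beta$, use Lemma 1 with the first sentence of Lemma 2(i), and the last sentence of Lemma 2(ii).

Thus $\mathcal G,s\models\phi$ if and only if $\widehat{\mathcal G},\hat s\models\phi$. This gives claim 1 and part (c). Claim 2 follows by taking $t=\widehat{s'}$. ∎

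Silent moves do not change $\hat s$. Hence formulas without hidden atoms keep their truth value during silent runs. If they also omit $\mathsf X$, evaluating them on traces agrees with evaluating them on plays, as is done in [14].

### B. Proof of Theorem 2

Take an optimal deterministic memoryless $\hat\alpha$ from Fact 1. By Theorem 1, $\hat\alpha^\uparrow$ is optimal in $\mathcal G$. It only needs to store $Y\cap H$, where $(q,Y)$ is the tracked state.

For the lower bound, take silent rules $a_i\vdash c_i$ and observable rules $c_i,b_i\vdash\mathit{goal}$ for $1\le i\le h$, all of probability 1. The game has four phases.

1. A defense leaves the attacker with exactly $\{a_i:i\in I\}$, for a uniformly random $I\subseteq\{1,\dots,h\}$. The attacker takes a turn.
2. A defense revokes all $a_i$. The public state is now independent of $I$.
3. Another defense draws a uniform index $i$.
4. The defender either lets a fair coin decide the game or grants $b_i$. In the second case it wins unless the attacker gains the goal in its next turn.

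Granting $b_i$ exactly when $i\notin I$ guarantees $\frac34$. Against the attacker that acquires every available $c_i$ and takes the goal when it can, any other behavior gives less. If two sets $I\ne I'$ lead to the same memory after phase 2, the strategy errs with positive probability on an index in their symmetric difference. So an optimal strategy needs $2^h$ memory states. ∎

### C. Proof of Theorem 3

Put $h=|H|$ and $k=2^h$. A *type* is a set $x\subseteq H$.

**Definition 6 (Staged Game).** A staged game is played on a finite directed multigraph with target, chance, defender and attacker nodes. Each node $v$ has a rank $\rho(v)\ge0$. Both players see the edges taken, and only the attacker sees the type. Chance and defender moves keep the type.

At its own nodes, an attacker of type $x$ chooses an edge $e$ and a distribution $m$ from a finite set $O(e,x)$. At least one such choice exists. The new type is drawn from $m$. We require:

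- The rank does not decrease along a player's edge, nor in expectation at a chance node.
- Each attacker edge is *special* or *ordinary*. A special edge raises the rank by at least 1. For an ordinary edge, every $O(e,x)$ contains the point mass at $x$ and contains only distributions on supersets of $x$.

Chance and defender edges also count as ordinary. Let $\tau$ be the number of edges taken before a target is reached.

**Lemma 3.** From a finitely revoking game and public $\pi_1,\pi_2$, one can compute a staged game in which $\tau<\infty$ represents $\pi_1\mathsf U\pi_2$. Defender strategies correspond, with the same guarantees, and finite memory is preserved. Each visible move takes at least one edge.

*Proof.* We may take $B$ to be the number of states. A play with more revocations would contain a cycle with a revocation, and this cycle could be repeated. Let $p$ be the least rule probability.

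The main nodes are triples $(q,Z,i)$, where $Z$ is a set of capabilities known to be held and $i\le B$ counts revocations of hidden capabilities. With type $x$, the node represents the state $(q,Z\cup x)$. Its rank is
$$\rho=\bigl(|Z\cap H|+(h+1)i\bigr)/p.$$
Initially $Z$ is the initial capability set, $i=0$ and $x=\emptyset$. Main nodes satisfying $\pi_2$ are targets, and those satisfying neither predicate become chance self-loops. Auxiliary nodes inherit the preceding rank unless stated otherwise.

A defense leads to a chance node that draws its outcome. The outcome updates $q$ and replaces $Z$ by $(Z\setminus K^-)\cup K^+$. If $K^-\cap H\ne\emptyset$, this update passes through an attacker node with one special edge. That edge maps $x$ to $x\setminus K^-$ and increments $i$, so it raises the rank by at least 1. Outcomes that would exceed $B$ never occur and are redirected to a self-loop.

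An attacker turn begins with one ordinary edge. On it, the attacker selects any $x'\supseteq x$ such that $Z\cup x'$ can be obtained from $Z\cup x$ by silent rules. This models silent runs exactly: every run ends in such a set, and retrying reaches any chosen one almost surely. Failed attempts provide only private randomness.

The next node has an ordinary edge for $\mathsf{wait}$. Its options are to keep the type or to attempt an enabled timed rule. The node also has an edge for each observable rule $r$ with $\mathrm{pre}(r)\setminus H\subseteq Z$ and $\mathrm{hd}(r)\notin Z$. This edge keeps the type and is available to the types for which $r$ is enabled. It leads to a chance node that adds $\mathrm{pre}(r)$ to $Z$, and also adds $\mathrm{hd}(r)$ on success. In all cases the signal updates $q$.

Give this chance node the expected rank of its successors. If $\mathrm{pre}(r)\subseteq Z$ and $\mathrm{hd}(r)\notin H$, the edge is available to all types and is ordinary. Otherwise $|Z\cap H|$ grows by at least $p$ in expectation, so the edge is special.

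Until the objective is decided, the edges and the signals determine each other. This gives the correspondence of strategies. ∎

Fix a staged game with $n$ nodes and edges in total. Choose an integer $M\ge12k^2(1+\max\rho)$ that also bounds all out-degrees and the reciprocals of all positive probabilities in the game. Put
$$\gamma=\varepsilon/(8M^3),\qquad\lambda=\gamma^{2^n}.$$
Call the player who wants $\tau<\infty$ *Reach*, and the other player *Safe*. We will show that discounting by $1-\lambda$ helps Safe by at most $\varepsilon$.

To treat both roles of the defender together, we define *configurations* $(v,z)$, each with a *gap* $g$ and a *potential* $\Psi$. A non-target configuration has successors $(v_e,z_e)$, with gaps $g_e$ and potentials $\Psi_e$. At chance and Safe nodes the successors have probabilities $p_e$, and we ignore edges with $p_e=0$.

**Case 1: the defender is Safe.** A defender strategy $\alpha$ from $v$ gives the configuration $(v,z)$ with $z=y$, where
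$$y_x=\sup_\beta\mathbb E_{v,x}^{\alpha,\beta}[(1-\lambda)^\tau].$$
Fix one such $\alpha$ for each configuration. Its continuations define the successors $y^e$, and at defender nodes its first move defines $p_e$. Then
$$y=(1-\lambda)\sum_ep_ey^e\qquad\text{or}\qquad y_x=(1-\lambda)\max_{e,\ m\in O(e,x)}m\cdot y^e,\tag{3}$$
the first at chance and defender nodes, and the second at attacker nodes.

Let $\mathcal F$ be the set of finite-memory defender strategies with rational probabilities. Define
$$g=\inf_{\alpha'\in\mathcal F}\max_x\Bigl(\sup_\beta\Pr\nolimits_{v,x}^{\alpha',\beta}(\tau<\infty)-y_x\Bigr),\qquad
\Psi=\sum_x(1-y_x)^2+3k\rho(v).$$

**Case 2: the attacker is Safe.** For a distribution $b$ on types, put
$$V_\lambda(v,b)=\inf_\beta\sup_\alpha\mathbb E_{v,b}^{\alpha,\beta}[(1-\lambda)^\tau].$$
Define $V_0$ in the same way from $\Pr(\tau<\infty)$. It is 1-Lipschitz in $b$ for the $\ell_1$ norm. Configurations have $z=(b,y)$ with $y=V_\lambda(v,b)$. Define
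$$g=V_0(v,b)-y,\qquad\Psi=(1-y)^2+\|b\|_2^2+2\sum_xb_x|x|+3k\rho(v).$$

At chance and defender nodes, put $b^e=b$. At an attacker node, fix a $\lambda$-optimal $\beta$ for $V_\lambda(v,b)$. Let $p_e$ be the probability that it takes $e$, and let $b^e$ be the conditional law of the new type. Put $y^e=V_\lambda(v_e,b^e)$.

Given the first edge and the new type, the continuation of an attacker strategy is a mixture of strategies, and hence equivalent to a strategy. The defender can answer separately after each edge. Therefore
$$\sum_ep_ey^e\le y+2\lambda\qquad\text{or}\qquad y^e\le y+\lambda\ \text{ for all }e,\tag{4}$$
the first at chance and attacker nodes, and the second at defender nodes.

In both cases, let $\kappa_e=\|z_e-z\|_\infty^2$ on ordinary edges and $\kappa_e=1$ on special edges. Targets have $g=0$. Also $0\le\Psi\le M$, and the formula for $\Psi$ is $M$-Lipschitz in $z$ for the maximum norm.

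**Lemma 4.** At chance and Safe nodes,
$$g\le\sum_ep_eg_e+2\lambda\qquad\text{and}\qquad\sum_ep_e(\Psi_e-\kappa_e)\ge\Psi-M\lambda.$$
At Reach nodes, $\Psi_e-\kappa_e\ge\Psi-M\lambda$ for every edge $e$.

*Proof.* For the bound on $g$, Safe keeps the prescribed first move and continues with nearly optimal strategies for the undiscounted problems at the successors. Then apply (3) or (4). In Case 1, the first move can be approximated by rational probabilities with arbitrarily small loss, so the resulting strategy lies in $\mathcal F$.

For the potential, we use
$$(1-u')^2-(1-u)^2=(u'-u)^2+2(1-u)(u-u').\tag{5}$$

In Case 1, (3) shows that each coordinate rises by at most $\lambda$ in expectation at chance and defender nodes. It also rises by at most $\lambda$ along each ordinary attacker edge, because the attacker may keep its type. Summing (5) over the types gives the claims with error $2k\lambda$. On a special edge, the sum of squares falls by at most $k$ and the rank term rises by at least $3k$.

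In Case 2, (4) and (5) show that $(1-y)^2$ gains at least $(y^e-y)^2-4\lambda$. This holds in expectation at chance and attacker nodes, and edge by edge at defender nodes. It settles chance and defender nodes, where $b$ is unchanged.

At an attacker node, let $x$ and $x'$ be the old and new types. Then
$$\sum_ep_e\|b^e\|_2^2-\|b\|_2^2=\sum_ep_e\|b^e-b\|_2^2+2\,\mathbb E[b_{x'}-b_x].$$
On an ordinary edge, $2(b_{x'}-b_x)+2(|x'|-|x|)\ge0$, since $x'\supseteq x$. On a special edge, this expression plus the gain in the rank term is at least $-2-2h+3k\ge1$. Adding these bounds proves the claim. ∎

**Lemma 5.** Every configuration has $g\le\varepsilon$.

*Proof.* Suppose not. We find a set of nodes in which Safe can stay and from which Reach gains too little by leaving.

Put $\eta=\varepsilon/(2M)$. Let $\Phi>\varepsilon$ be the supremum of $g+\eta\Psi$ over all configurations, and define the *deficit*
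$$d=\Phi-g-\eta\Psi\ge0.$$
Let $\delta_n=1$ and $\delta_j=\gamma\delta_{j+1}^2$ for $j<n$, so that $\lambda\le\delta_0$. Fix a configuration $(v^*,z^*)$ with deficit at most $\delta_0$.

*Choosing a scale.* Let $S_j$ contain the nodes $v$ that have a configuration $(v,z)$ with $d\le\delta_j$ and $\|z-z^*\|_\infty\le\delta_j$. In Case 1, let it also contain each ordinary attacker edge $e$ such that
$$m\cdot y^*\le y_x^*+\delta_j\qquad\text{for all }x\text{ and }m\in O(e,x).$$
The sets $S_0\subseteq\dots\subseteq S_n$ are nonempty and have at most $n$ elements. So $S_j=S_{j+1}=:S$ for some $j<n$. Put $\delta=\delta_j$ and $\theta=M^2\delta$. Then
$$\lambda\le\delta,\qquad3\delta\le\theta\le\eta/4,\qquad\delta_{j+1}=2\sqrt{\theta/\eta}.$$
For each node of $S$, fix a configuration witnessing its membership in $S_j$. No such node is a target, since targets have deficit above $\varepsilon/2$.

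*Tight edges.* Call an edge from one of these configurations *tight* if $d_e+\eta\kappa_e\le\theta$, where $d_e$ is the deficit of the successor. Since $\theta<\eta$, a tight edge is ordinary, and $\|z_e-z\|_\infty\le\sqrt{\theta/\eta}$. Hence $v_e\in S_{j+1}=S$.

In Case 1, a tight attacker edge itself belongs to $S$, because (3) gives
$$m\cdot y^*\le m\cdot y^e+\delta+\sqrt{\theta/\eta}\le y_x^*+3\delta+\sqrt{\theta/\eta}\le y_x^*+\delta_{j+1}.$$

At chance and Safe nodes of $S$, Lemma 4 gives
$$\sum_ep_e(d_e+\eta\kappa_e)\le d+3\lambda\le4\delta.$$
So every edge with $p_e\ge1/M$ is tight. This includes all chance edges and at least one edge at each Safe node.

*Other edges.* Put
$$\ell(v)=\Phi-\eta\Psi(v,z^*)-\theta+M\delta,$$
where $\Psi(v,z^*)$ is given by the formula for $\Psi$. We have $\ell(v)>0$, and $\ell$ depends on $v$ only through its rank, decreasingly. For a non-tight edge at a Reach node $v\in S$, Lemma 4 and the Lipschitz bound give
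$$g_e=\Phi-d_e-\eta\Psi_e\le\Phi-\theta-\eta\Psi(v,z^*)+2\delta=\ell(v)-(M-2)\delta.\tag{6}$$

*A strategy for Safe.* Starting from $v^*$, Safe takes a fixed tight edge at each of its nodes. In Case 2 it also keeps its type, which is possible because the edge is ordinary. The play stays in $S$ until Reach takes a non-tight edge $e$ from some node $v$. Safe then switches strategy as follows.

In Case 1, it switches to a member of $\mathcal F$ that is $\delta$-optimal for $g_e$. Suppose the attacker had type $x$ and chose $m$. By (3) and (6), the target is then reached with probability at most
$$m\cdot y^e+g_e+\delta\le y_x^*+\ell(v).$$
The whole strategy belongs to $\mathcal F$.

In Case 2, the type still has law $b^*$ given the edges taken. Safe switches to a $\delta$-optimal strategy for $V_0(v_e,b^*)$. By (4) and (6), the target is then reached with probability at most
$$y^e+g_e+(k+1)\delta\le y^*+\ell(v).$$

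Before the switch, define
$$W=y_x^*+\ell(v)+M\delta(h-|x|)\ \text{ in Case 1},\qquad W=y^*+\ell(v)\ \text{ in Case 2}.$$
The rank condition ensures that $\ell$ does not increase in expectation. In Case 1, consider an option on a tight attacker edge other than keeping the type. Since the edge belongs to $S$, the option raises the expectation of $y_x^*$ by at most $\delta$. It raises the expectation of $|x|$ by at least $1/M$, which compensates.

Freeze $W$ at its last value when the switch occurs. Then $W$ is a nonnegative supermartingale, and its frozen value bounds the remaining probability of reaching a target. No target is visited before the switch. So the total probability of reaching a target is at most the initial value of $W$.

In both cases this gives $g(v^*,z^*)\le\ell(v^*)+Mh\delta$. The deficit of $(v^*,z^*)$ is therefore at least
$$\theta-M\delta-Mh\delta=M(M-1-h)\delta>\delta_0,$$
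a contradiction. ∎

*Proof of Theorem 3.* Apply Lemma 3. Let $R_T$ and $R_\infty$ be the defender's best guarantees on $\Pr(\tau\le T)$ and $\Pr(\tau<\infty)$. These are of the form $\inf_\alpha\sup_\beta$ in Case 1 and $\sup_\alpha\inf_\beta$ in Case 2. Clearly $R_T\le R_\infty$. The choice of $T$ gives
$$\mathbb E[(1-\lambda)^\tau]\le\Pr(\tau\le T)+\varepsilon.$$

In Case 1, apply Lemma 5 to the configuration of an optimal strategy for horizon $T$. This gives $R_\infty\le R_T+2\varepsilon$, even when the infimum is restricted to $\mathcal F$. In Case 2, Lemma 5 and Fact 2 give, at the initial node and type,
$$R_\infty\le V_0\le V_\lambda+\varepsilon\le\inf_\beta\sup_\alpha\Pr(\tau\le T)+2\varepsilon=R_T+2\varepsilon.$$
The guarantee for $T$ visible moves lies between $R_T$ and $R_\infty$. This proves the horizon bound.

By Fact 2, $R_T$ is computable. In Case 2, an optimal strategy for horizon $T$, continued in a fixed way, has finite memory and is $2\varepsilon$-optimal. In Case 1, enumerate $\mathcal F$ and evaluate each strategy by solving the attacker's finite Markov decision process. Stop at a guarantee of at most $R_T+3\varepsilon$. Such a strategy exists and is $3\varepsilon$-optimal. Rescaling $\varepsilon$ completes the proof. ∎

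### D. Proof of Theorem 4

Take an automaton as in Fact 3, with initial state $z_0$. On letter $a$ it moves from $z$ to $\Delta(z,a,j)$, where $j$ is a fair bit. Write $\mathrm{Acc}(w)$ for the acceptance probability of a word $w$.

**The Common Construction.** We use primitive capabilities $\mathit{pick}$, $\mathit{step}_{a,y}$, $\mathit{copy}$ and $\mathit{test}$, called *switches*. All rules have probability 1. For $j,y\in\{0,1\}$, the unobservable rules are
$$\begin{gathered}
\mathit{pick}\vdash c_j,\qquad t_z,\,c_j,\,\mathit{step}_{a,y}\vdash t'_{\Delta(z,a,j\oplus y)},\qquad t'_z,\,\mathit{copy}\vdash t_z,\\
t_z,\,\mathit{test}\vdash\mathit{rej}\quad(z\text{ not accepting}).
\end{gathered}$$
They are silent unless stated otherwise. The rule $\mathit{rej}\vdash\mathit{goal}$ is observable.

To *display* a switch, a defense grants it, revokes all other switches, and gives the attacker a turn. The turn ends at the attacker's first visible move. A *restart* sets the capability set to $\{t_{z_0}\}$.

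The game begins with a restart. The defender then repeatedly chooses a letter $a$ or stops. For a letter, the control state enforces this round:

1. Display $\mathit{pick}$.
2. Toss a public fair coin $y$ and display $\mathit{step}_{a,y}$.
3. Revoke all $t_z$ and $c_j$, and display $\mathit{copy}$. Afterwards revoke all $t'_z$.

On stopping, the defender displays $\mathit{test}$. The game enters the sink $\mathit{lose}$ if the attacker gains the goal, and the sink $\mathit{win}$ otherwise.

The attacker *cheats* if it holds both $c_0$ and $c_1$ after step 1. In each round, put $j=1$ if it then holds only $c_1$, and $j=0$ otherwise. The *simulated run* is the run of the automaton driven by the bits $j\oplus y$ since the last restart. Two properties hold.

**(A)** If the defender plays a fixed word $w$, the simulated run accepts with probability $\mathrm{Acc}(w)$ against every attacker. Indeed, each $y$ is drawn after $j$ is fixed. Without cheating, induction on rounds shows that the only token $t_z$ the attacker can hold is that of the simulated state. So an accepting run without cheating ends in $\mathit{win}$.

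**(B)** The *honest* attacker takes one uniformly random $c_j$ in step 1. In other turns it fires all enabled unobservable rules, and then an observable rule if one is enabled. The bits $j\oplus y$ of completed rounds are then uniform and independent of the signals. Given the signals up to a stop after $w$, the defender therefore wins with probability $\mathrm{Acc}(w)$.

**Part (a).** Make the two rules $\mathit{pick}\vdash c_j$ timed. The game is separated, and cheating is impossible. By (A) and (B), its value is $\sup_w\mathrm{Acc}(w)$. Apply Fact 3.

**Part (b).** Add a switch $\mathit{audit}$ and observable rules $\mathit{audit}\vdash c_j$. After step 1, display $\mathit{audit}$ with probability $\frac9{10}$. If the attacker then fires one of the new rules, the game restarts. If it does not, the defender wins. An attacker can pass the audit exactly when it has not cheated in this round.

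The honest attacker always passes, and the restart discards what the audit reveals. By (B), the value is at most $\sup_w\mathrm{Acc}(w)$.

Conversely, let the defender play $w$ and stop, beginning again after every restart. Almost surely, it wins at an audit or completes an attempt with no audit. The audit coins are independent of the simulated bits. So the probability of completing a rejecting run is at most $1-\mathrm{Acc}(w)$. The probability that a first cheat occurs and escapes the audit is at most $\frac1{10}$. Outside these two events the defender wins, by (A).

The value is thus above $0.89$ or at most $0.01$ in the two cases of Fact 3. The game is quiet. To make it ODT, give each hidden capability an observable rule whose prerequisite is a switch that is never displayed.

**Part (c).** Add a switch $\mathit{probe}$ and the observable rule $c_0,c_1,\mathit{probe}\vdash\mathit{goal}$ to the common construction. After step 1, enter a control state labeled $\mathit{check}$, where the defender may continue or display $\mathit{probe}$. A probe leads to $\mathit{lose}$ if the attacker fires the new rule, and to a third sink $\mathit{clear}$ otherwise. The game is quiet and separated. Put
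$$\chi=\mathit{check}\wedge\neg\langle\!\langle D\rangle\!\rangle\mathsf P_{\ge1}[\mathsf F\,\mathit{clear}].$$

If the attacker has not just cheated, probing reaches $\mathit{clear}$. If it has, it can prevent $\mathit{clear}$ by cheating in every later round too. So $\chi$ holds exactly after a cheat.

By (A) and (B), the value of $\mathsf F(\mathit{win}\vee\chi)$ is $\sup_w\mathrm{Acc}(w)$. Hence $\langle\!\langle D\rangle\!\rangle\mathsf P_{>1/2}[\mathsf F(\mathit{win}\vee\chi)]$ distinguishes the two cases of Fact 3.

**Part (d).** Add silent rules $c_j,\mathit{pick}\vdash\mathit{ok}$ and an observable rule $\mathit{ok},\mathit{pick}\vdash\mathit{paid}$ to the common construction. Both new capabilities are revoked in step 3. The game is quiet and separated. After each step 1, it enters a sink with probability $\frac12$. Label all sinks $\mathit{end}$.

Give reward 1 to each rule $\mathit{pick}\vdash c_j$, to waiting in step 1, and to the move into $\mathit{win}$. Stopping has reward $\frac32$, and all other rewards are zero.

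Every round yields at least 1, and a round with cheating yields at least 2. The honest attacker ends step 1 by deriving $\mathit{ok}$ and $\mathit{paid}$, so its rounds yield exactly 1. The expected number of rounds is $2(1-\Pr(\text{stop}))$. By (B), the expected reward against the honest attacker is
$$2+\mathbb E\bigl[(\mathrm{Acc}(w)-\tfrac12)\,\mathbf 1_{\text{stop}}\bigr],$$
where $w$ is the word played.

Now let the defender play a fixed word $w$ against any attacker. By (A), a completed accepting run yields at least one extra unit, through a win or a cheat. So the expected reward is at least
$$2+2^{-|w|}\bigl(\mathrm{Acc}(w)-\tfrac12\bigr).$$
Therefore $\langle\!\langle D\rangle\!\rangle\mathsf R_{>2}[\mathsf F\,\mathit{end}]$ holds if and only if some word has $\mathrm{Acc}(w)>\frac12$. This is undecidable by Fact 3. ∎
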